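# The cost of exact consensus in distributed Kalman filtering: optimal error and recovery of centralized performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus optimization formulation of distributed Kalman filtering requires all $N$ estimators to hold the same estimate. We study the cost of meeting this constraint exactly, with probability $1-\delta$ at each sampling instant, over all nonlinear filters with $l^*$ communication rounds per sample and a shared random seed. For large networks with regular volume growth and $N^{-c}\le\delta\le1/40$, the cost depends on $N$ and $\delta$ through $\Lambda=\delta^{-2}\ln N$. Centralized performance can be recovered if and only if the number of sensors within $l^*$ hops grows faster than $\Lambda$. For fixed $l^*$ and polynomial or exponential growth, we find the order of the optimal error for every observable system. Under growth $b^t$, an unstable system with spectral radius $\rho$ has a transition at $l^*=2\ln\rho/\ln b$. On arbitrary connected graphs with finitely many sensor types, the number of rounds needed for recovery is determined within a factor of three.

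## 1 Introduction

Estimators in a network often have to act together. When the action is discrete, such as switching a control mode, estimates that are merely close can lead to conflicting decisions. Agreement has therefore been an objective of distributed Kalman filtering (DKF), alongside accuracy, since the Kalman-consensus filter [3]. Consensus based filters pursue both by running several subiterations per sample [4], and their gap to centralized Kalman filtering (CKF) is analyzed in [5].

Ryu and Back [1,2] made agreement part of the problem statement. They wrote the correction step as a maximum a posteriori (MAP) problem with the constraint $\xi_1=\cdots=\xi_N$ and solved it by dual ascent; see [6] for a later ADMM version. They showed that, with enough subiterations, the bias vanishes and the locally computed covariances tend to that of CKF. This does not make the estimates equal, and it does not identify their actual error covariance. Filters based on finite-time consensus [7,8] do produce equal estimates, but they wait for the data to cross the network.

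Agreement has also been studied in other settings. A quadratic penalty on disagreement leads to a team problem with a linear solution [9]. In related quadratic games, the equilibrium is a Kalman forecast with discounted private precision [10]. In replicable statistics, two independent samples must yield the same output with probability $1-\delta$. Shared randomized rounding achieves this at a cost of order $\delta^{-2}$ [11], and the cost in high dimension is governed by isoperimetry [12]. Agreement of many parties on one bit is studied in [13].

To our knowledge, these works leave a basic question about the formulation of [1] open. What is the smallest error of a filter whose estimates actually satisfy the consensus constraint, and how many subiterations does such a filter need to match CKF?

We answer this question for arbitrary nonlinear filters that may violate the constraint with probability $\delta\le1/40$. The following three results hold for large networks with regular volume growth, when $\delta$ is at least a small negative power of $N$.

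First, once $l^*$ exceeds a fixed radius, a semidefinite program describes all achievable error covariances up to a factor independent of the system and its dimension (Theorem 1). For a fixed system, exact consensus costs as much as multiplying every measurement noise covariance by $\Lambda=\delta^{-2}\ln N$.

Second, we compute the order of the optimal error under polynomial and exponential growth (Theorem 2). It stays bounded as $N\to\infty$ exactly when the system is Schur stable. For unstable systems on exponentially growing networks, there is a critical number of subiterations, set by the growth rate.

Third, recovery of CKF with exact consensus is possible if and only if an $l^*$-hop neighborhood contains many more than $\Lambda$ sensors (Theorem 3). For fixed $\delta$, about $\log\log N$ rounds are necessary and sufficient on regular graphs of logarithmic girth. With $\delta=0$, at least the radius of the graph is needed.

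Without regular growth, Theorem 3 gives the number of rounds within a factor of three for finitely many sensor types. Theorem 4 gives the optimal error on every network within a factor $O(n^2\ln N\ln(1/\delta))$, where $n$ is the state dimension.

Section 2 formulates the problem and Section 3 constructs the filter. Section 4 contains the main theorems. Section 5 solves an example with the exact leading constant, and Section 6 concludes.

**Notation.** Symmetric matrices are ordered by $\preceq$, and $X^+$ is the pseudoinverse. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|x\|_X^2=x^\top Xx$. The standard normal distribution function is $\Phi$. The constants $C_0,C_1$ are absolute. The positive constants $c,C$ may change between occurrences and depend on the fixed data, but not on $N$, $\delta$ or the time $k$. We write $f\asymp g$ if $cg\le f\le Cg$.

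## 2 Distributed Kalman Filtering under an Exact Consensus Constraint

The process and its $N\ge3$ sensors obey
$$x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},$$
where $x_k\in\mathbb R^n$. The vectors $x_0,w_k,v_{i,k}$ are independent zero-mean Gaussian with positive definite covariances $P_0,Q,R_i$. The CKF estimate is denoted by $\hat x_k$.

The estimators form a connected undirected graph on $\mathcal N=\{1,\dots,N\}$, and $B(i,t)$ is the ball of radius $t$ around $i$. Put
$$\Theta_i=H_i^\top R_i^{-1}H_i,\qquad \Theta(B)=\sum_{i\in B}\Theta_i .$$
With $l^*$ rounds per sample, the measurements that can reach estimator $i$ by time $k$ are
$$\mathcal Y_{i,k}=\{y_{j,k-s}:\ 0\le s\le k,\ j\in B(i,l^*(s+1))\}.$$

A *filter* is any family of measurable functions $\xi_{i,k}(\mathcal Y_{i,k},\omega)$, where the shared seed $\omega$ is independent of the system. Filters may be designed offline from the whole model, and message length is unrestricted. A filter is *$\delta$-feasible* at time $k$ if it satisfies the last constraint of
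$$
\begin{aligned}
\text{minimize}\quad&\operatorname{tr}\Sigma\\
\text{subject to}\quad&\mathbb E\{(x_k-\xi_{i,k})(x_k-\xi_{i,k})^\top\}\preceq\Sigma,\quad i\in\mathcal N,\\
&\mathbb P\{\xi_{1,k}=\cdots=\xi_{N,k}\}\ge1-\delta .
\end{aligned}\tag{P}
$$
Let $\mathcal A_k(\delta)$ be the set of $\Sigma\succ0$ that are feasible for some filter, and let $\mathcal E_k(\delta)$ be the infimum in (P).

The case $\delta=0$ reduces to common information in the sense of [16].

**Lemma 1.** *The estimate of a $0$-feasible filter is almost surely a function of $\omega$ and $\bigcap_i\mathcal Y_{i,k}$.*

**Proof.** Fix $\omega$ outside a null set. The measurements have a positive joint density, so we may replace their law by a standard Gaussian product law without changing null sets. Any bounded function of the common estimate is fixed by conditional expectation on each $\mathcal Y_{i,k}$. Under a product law, the composition of these operators is conditional expectation on the intersection. ∎

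Thus a $0$-feasible filter uses no current measurement unless $l^*$ is at least the radius of the graph. For a linear filter with deterministic gains, agreement has probability zero or one. Such filters gain nothing from $0<\delta<1$.

From now on $0<\delta<1$ and
$$\Lambda=\delta^{-2}\ln N .$$
For asymptotic statements we fix $F,Q,P_0$ and a matrix $\bar\Theta\succeq0$ with $(F,\bar\Theta)$ observable, and we consider a sequence of networks with $N\to\infty$. The information level of a set of nodes is
$$\beta(B)=\max\{\beta\ge0:\Theta(B)\succeq\beta\bar\Theta\}.$$
Each asymptotic theorem uses one of two assumptions.

**Assumption 1** (finitely many sensor types). Every $\Theta_i$ belongs to a fixed list of $n_\Theta$ matrices whose sum is $\bar\Theta$, and $\beta(\mathcal N)\to\infty$.

**Assumption 2** (regular growth). There are a positive nondecreasing unbounded function $V$ and constants $\kappa\ge1$, $t_0\in\mathbb N$, $a\in(0,1]$ such that
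$$V(t)\le|B(i,t)|\le\kappa V(t),\qquad V(t)\bar\Theta\preceq\Theta(B(i,t))\preceq\kappa V(t)\bar\Theta$$
for all $i$ and all integers $t\ge t_0$ with $V(t)\le N^a$.

**Remark 1.** Assumption 1 places no restriction on the graph. Assumption 2 holds with $V(t)\asymp t^d$ on cubic $d$-dimensional tori with periodically placed sensors. It holds with $V(t)\asymp b^t$ on $(b+1)$-regular graphs, $b\ge2$, with girth of order $\ln N$ and identical sensors. Neither assumption requires local observability or invertibility of $F$.

## 3 Perturbed MAP Distributed Kalman Filtering

The filter has a linear stage and a selection stage. In the linear stage, all estimators estimate the same function of the state trajectory, so their results differ only through measurement noise. The selection stage removes this difference with high probability and needs no communication.

Let the seed be a unit-rate Poisson process $\{(z_\mu,\tau_\mu)\}$ on $\mathbb R^n\times(0,\infty)$. For $S\succ0$, define
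$$\mathsf{Sel}_S(x)=z_{\mu^*},\qquad \mu^*=\arg\min_\mu\Big\{\tfrac12\|z_\mu-x\|_{S^{-1}}^2+\ln\tau_\mu\Big\}.$$
This minimizes a local MAP cost with a common random perturbation. It is the Gumbel-max coupling of [14,15]. We need the following estimate for many Gaussian inputs.

**Lemma 2.** *Let $Z,X_1,\dots,X_M$ be zero-mean, jointly Gaussian and independent of the seed. Suppose that $\nu_j\ge1$, $\sum_je^{-\nu_j}\le1$, and*
$$\nu_j\operatorname{Cov}(X_j-Z)\preceq D\ \text{ for all }j,\qquad \operatorname{tr}(S^{-1}D)\le\delta^2/16 .$$
*Then the vectors $\mathsf{Sel}_S(X_j)$ all coincide with probability at least $1-\delta$. Moreover, $\mathsf{Sel}_S(x)\sim\mathsf N(x,S)$ for each fixed $x$.*

**Proof.** See Appendix A. ∎

For the linear stage, suppose $0\preceq J\preceq\Theta(B)$. The sensors in $B$ provide the pseudo-measurement
$$\eta_k(B,J)=J^{1/2}\Theta(B)^+\sum_{j\in B}H_j^\top R_j^{-1}y_{j,k}=J^{1/2}x_k+\varepsilon_k,\qquad \operatorname{Cov}(\varepsilon_k)\preceq I. \tag{1}$$

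A *profile* $J=(J_0,\dots,J_{r-1})$ specifies the information $J_s\succeq0$ used from data of age $s$. For gains $K_s\in\mathbb R^{n\times n}$, put
$$\Psi_s=F^s-\sum_{j\le s}K_jJ_j^{1/2}F^{s-j}.$$
Let $\mathcal S_r(J,\Lambda)$ be the set of $S\succ0$ for which there are gains with
$$\sum_{s<r}\Psi_sQ\Psi_s^\top\preceq S,\qquad \Lambda\sum_{s<r}\operatorname{tr}(K_s^\top S^{-1}K_s)\le1 . \tag{2}$$
By Schur complements, (2) is a semidefinite feasibility problem in $(S,K)$.

Let $\Pi_r(J,\Lambda)$ be the Kalman error covariance of $x_k$ when $x_{k-r}$ is known and $x_{k-s}$ is measured with information $J_s/\Lambda$. It is the minimum over the gains, in the matrix order, of $\sum_s(\Psi_sQ\Psi_s^\top+\Lambda K_sK_s^\top)$. Hence
$$n\Pi_r\in\mathcal S_r,\qquad \Pi_r\preceq2S\quad\text{for every }S\in\mathcal S_r . \tag{3}$$
The MAP description of this covariance is
$$h_0^\top\Pi_r^{-1}h_0=\min_{h_1,\dots,h_{r-1}}\mathcal I(h),\qquad 
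\mathcal I(h)=\sum_{s<r}\Big(\|h_s-Fh_{s+1}\|_{Q^{-1}}^2+\Lambda^{-1}\|h_s\|_{J_s}^2\Big), \tag{4}$$
where $h_r=0$. In particular, $\Pi_r\succeq h_0h_0^\top/\mathcal I(h)$ for every nonzero $h$.

Older data are handled by a *reference predictor*, namely the Kalman predictor designed for the measurement $\bar\Theta^{1/2}x_k$ with unit noise covariance. By observability and $Q\succ0$, there is $\gamma$ such that its prediction covariance is at most $\gamma Q$ at all times [18].

> **Algorithm 1: PM-DKF**
>
> *Design.* Take $r$ even and a solution $(S,K)$ of (2). Choose $s^*\in[r/2,r)$ minimizing $\operatorname{tr}(S^{-1}\Psi_sQ\Psi_s^\top)$.
>
> *At time $k\ge r$, estimator $i$ performs the following steps.*
>
> 1. *Prediction.* Obtain the prediction $\check x_i$ of $x_{k-s^*}$ from the reference predictor with inputs $\Lambda^{-1/2}\eta_t(B(i,l^*r/2),\Lambda\bar\Theta)$, $t<k-s^*$.
> 2. *Correction.* Set $X_i=\Psi_{s^*}\check x_i+\sum_{s\le s^*}K_s\,\eta_{k-s}(B(i,l^*(s+1)),J_s)$.
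> 3. *Selection.* Output $\xi_{i,k}=\mathsf{Sel}_{32S}(X_i)$.

The algorithm has finite memory, and no measurement travels more than $l^*r$ hops.

## 4 Performance Analysis

Lemma 3 bounds the error of PM-DKF. Lemma 4 is the converse: from an arbitrary nonlinear $\delta$-feasible filter, it extracts linear gains that satisfy (2). Theorems 1–3 rest on these bounds and on Lemma 2. Theorem 4 uses a separate argument that needs no geometric assumption.

**Lemma 3.** *Let $r\ge2n\gamma$ be even. Suppose that, for all $i$ and $s<r$,*
$$\Theta(B(i,l^*(s+1)))\succeq J_s,\qquad \Theta(B(i,l^*r/2))\succeq\Lambda\bar\Theta .$$
*If $S\in\mathcal S_r(J,\Lambda)$, then for every $k\ge r$ Algorithm 1 is $\delta$-feasible and has error covariance at most $36S$.*

**Proof.** See Appendix B. ∎

**Lemma 4.** *Let $\delta\le1/40$ and $k\ge r\ge1$. Consider a set of at least two nodes whose balls of radius $l^*r$ are pairwise disjoint. Suppose that $M\ge1$ of these nodes satisfy $\Theta(B(i,l^*(s+1)))\preceq J_s$ for all $s<r$. If a $\delta$-feasible filter has error second moment at most $\Sigma\succ0$ at some node, then*
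$$C_0\Sigma\in\mathcal S_r\big(J,\ \delta^{-2}\ln(1+M)\big).$$

**Proof.** See Appendix C. ∎

Under Assumption 2 with $l^*$ fixed, write $V_s=V(l^*(s+1))$ and choose
$$r=2\min\{q\in\mathbb N:\ q\ge\max(n\gamma,t_0),\ V(l^*q)\ge\Lambda\}. \tag{5}$$

**Theorem 1.** *Let Assumption 2 hold, fix $l^*\ge t_0$, and put $J_s=V_s\bar\Theta$. For all sufficiently large $N$, all $\delta\in[N^{-a/20},1/40]$ and all $k\ge r$,*
$$36\,\mathcal S_r(J,\Lambda)\ \subset\ \mathcal A_k(\delta)\ \subset\ (2\kappa C_0)^{-1}\mathcal S_r(J,\Lambda).$$

**Proof.** A ball of radius $t+t'$ is covered by the balls of radius $t'$ centered in a ball of radius $t$. Applying Assumption 2 in a large enough network gives
$$V(t+t')\le\kappa^2V(t)V(t'),\qquad t,t'\ge t_0. \tag{6}$$
By (5) and (6), $V(l^*r/2)\asymp\Lambda$. Therefore, for large $N$,
$$\kappa V(2l^*r)\le C\Lambda^4\le N^{a/2}. \tag{7}$$
Assumption 2 thus applies up to radius $2l^*r$, and Lemma 3 gives the first inclusion.

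By (7), a maximal set of nodes at mutual distance greater than $2l^*r$ has $M\ge\sqrt N$ elements. For $\Sigma\in\mathcal A_k(\delta)$, Lemma 4 gives $C_0\Sigma\in\mathcal S_r(\kappa J,\Lambda/2)$. Multiplying the gains by $\sqrt\kappa$ shows that $2\kappa C_0\Sigma\in\mathcal S_r(J,\Lambda)$. ∎

We next evaluate the optimum. Let $\rho$ be the spectral radius of $F$, and let $m$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho$. For $d>0$ and $b>1$, define $\varphi(\Lambda)$ by the following table, where $l_c=2\ln\rho/\ln b$.

| System | $V(t)\asymp t^d$ | $V(t)\asymp b^t$ |
|---|---|---|
| $\rho<1$ | $1$ | $1$ |
| $\rho=1$ | $\Lambda^{(2m-1)/(2m+d)}$ | $(\ln\Lambda)^{2m-1}$ |
| $\rho>1$ | $\Lambda$ | $\Lambda$ if $l^*<l_c$ |
| | | $\Lambda/\ln\Lambda$ if $l^*=l_c$ |
| | | $\Lambda^{l_c/l^*}(\ln\Lambda)^{2m-2}$ if $l^*>l_c$ |

**Lemma 5.** *Let $V(t)\asymp t^d$ or $V(t)\asymp b^t$, and let $r$ be given by (5). Suppose that $J_s\preceq CV_s\bar\Theta$ for all $s$ and $J_s\succeq cV_s\bar\Theta$ for $s\ge t_0$. Then $\|\Pi_r(J,\Lambda)\|\asymp\varphi(\Lambda)$ as $\Lambda\to\infty$.*

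**Proof.** See Appendix D. ∎

**Theorem 2.** *Let Assumption 2 hold with $V(t)\asymp t^d$ or $V(t)\asymp b^t$, and fix any $l^*\ge1$. For sufficiently large $N$, uniformly in $\delta\in[N^{-a/20},1/40]$ and $k\ge r$,*
$$\mathcal E_k(\delta)\asymp\varphi(\delta^{-2}\ln N).$$

**Proof.** The derivation of (7) and of $M\ge\sqrt N$ did not use $l^*\ge t_0$. Apply Lemma 3 with $J_s=0$ for $s<t_0$ and $J_s=V_s\bar\Theta$ otherwise. Apply Lemma 4 with $J_s'=\kappa V_{\max(s,t_0)}\bar\Theta$. By (3),
$$c\|\Pi_r(J',\Lambda)\|\le\mathcal E_k(\delta)\le C\|\Pi_r(J,\Lambda)\|.$$
Lemma 5 applies to both profiles. ∎

**Remark 2.** The transition has a simple meaning. An error in the state at age $s$ is amplified by $\rho^s$, while the number of measurements of that age available to a node is of order $V_s$. If $\sum_sV_s\rho^{-2s}<\infty$, older data cannot average out the noise that separates distant estimators. On networks of polynomial growth, this is the case for every unstable system and every fixed $l^*$.

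We now let $l^*$ and $\delta$ depend on $N$. We say that *CKF can be recovered with exact consensus* if there are filters, $\delta$-feasible at every time, such that
$$\lim_{N\to\infty}\ \limsup_{k\to\infty}\ \max_i\mathbb E\|\xi_{i,k}-\hat x_k\|^2=0. \tag{8}$$
The steady-state CKF prediction covariance satisfies $P^*\succeq Q$. By orthogonality, (8) therefore implies that the actual error second moment of the prediction $F\xi_{i,k}$ is eventually at most $(1+o(1))P^*$.

For a family of at least two pairwise disjoint balls of radius $t$, order their information levels as $\beta_1\le\beta_2\le\cdots$. Define
$$\chi(t)=\max_{\text{families}}\ \max_j\frac{\ln(1+j)}{\beta_j}\in[0,\infty],$$
with $\chi(t)=0$ if there is no such family.

**Theorem 3.** *Let $0<\delta\le1/40$.*

*(a) Under Assumption 1, recovery of CKF with exact consensus requires $\chi(l^*)/\delta^2\to0$. It is possible if $\chi(\lfloor l^*/3\rfloor)/\delta^2\to0$.*

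*(b) Under Assumption 2 and $\delta\ge N^{-a/20}$, it is possible if and only if $V(l^*)/\Lambda\to\infty$.*

**Proof.** *Sufficiency in (a).* Put $t=\lfloor l^*/3\rfloor$ and $\chi=\chi(t)$. If no two balls of radius $t$ are disjoint, the diameter is at most $2t$, and every node can compute $\hat x_k$.

Otherwise, extend a disjoint pair to a maximal disjoint family $B_1,B_2,\dots$, ordered by information level. Every node is within $2t$ hops of a center. Each center collects the data of its ball in $t$ rounds, and each node copies the output of a nearest center after $2t$ further rounds.

By (1), center $j$ can measure $\bar\Theta^{1/2}x_k$ with noise covariance at most $I/\beta_j$. Put $\epsilon=32n\chi/\delta^2$, so that $\epsilon\to0$ and $1/\beta_j\le\epsilon$. Every center runs the Kalman filter designed for noise covariance $2\epsilon I$, whose nominal filtered covariance is $P_k(2\epsilon)$.

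Let $\mathsf K$ be the linear map from the measurement history to the estimate. Let $X_j$ be the estimate at center $j$, and let $Z$ be the response to the noiseless measurements. Then
$$\operatorname{Cov}(x_k-Z)+2\epsilon\mathsf K\mathsf K^\top=P_k(2\epsilon),\qquad \operatorname{Cov}(X_j-Z)\preceq\mathsf K\mathsf K^\top/\beta_j .$$
Lemma 2 applies with
$$\nu_j=2\ln(1+j),\qquad D=2\chi\mathsf K\mathsf K^\top,\qquad S=\epsilon(\mathsf K\mathsf K^\top+I).$$
The outputs $\mathsf{Sel}_S(X_j)$ are thus $\delta$-feasible, with error covariance at most $P_k(2\epsilon)+\epsilon I$.

The limit $\bar P(\epsilon)=\lim_kP_k(\epsilon)$ exists [18] and decreases to some $\bar P(0^+)$ as $\epsilon\downarrow0$. Since $\Theta(\mathcal N)$ is bounded by a multiple of $\bar\Theta$, the limiting CKF covariance is at least $\bar P(0^+)$. Orthogonality gives
$$\limsup_k\max_i\mathbb E\|\xi_{i,k}-\hat x_k\|^2\le\operatorname{tr}\big(\bar P(2\epsilon)-\bar P(0^+)\big)+n\epsilon\to0 .$$

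*Sufficiency in (b).* Take the largest $t\le l^*$ with $V(t)\le N^a$. By (6), either $t=l^*$ or $V(t)\ge cN^a$, so $V(t)/\Lambda\to\infty$. Let every node act as the center of its own ball. The preceding estimates did not use disjointness, and they apply with $\chi$ replaced by $\ln(1+N)/V(t)$.

*Necessity in (a).* Suppose that $\chi(l^*)\ge\epsilon_0\delta^2$ along a subsequence, where $\epsilon_0>0$. Then some disjoint family of at least two balls of radius $l^*$ contains $j$ balls of level at most
$$v=\frac{\ln(1+j)}{\epsilon_0\delta^2}.$$

For each set of sensor types, either their sum dominates $c\bar\Theta$, or they all annihilate a unit vector $u$ with $\bar\Theta u\ne0$. Fix one such $u$ for each set of the second kind. In a ball $B$ of level at most $v$, the types that occur more than $2v/c$ times must form a set of the second kind. Its vector satisfies $u^\top\Theta(B)u\le Cv$.

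At least $M=\lceil2^{-n_\Theta}j\rceil$ of the balls share the same $u$. For these balls,
$$\Theta(B)\preceq J_0:=2Cv\,uu^\top+2\|\Theta(\mathcal N)\|(I-uu^\top).$$
Also $\ln(1+M)\ge2^{-n_\Theta}\ln(1+j)$. Apply Lemma 4 with $r=1$, followed by (3) and (4) with $h_0=u$. Here $\mathcal I(h)\le C$, so every node has error second moment
$$\Sigma\succeq c\,uu^\top\qquad\text{for all }k\ge1. \tag{9}$$

Put $z=\bar\Theta u$. By (9), the mean square error in $z^\top x_k$ is bounded away from zero. By (1), the corresponding CKF error is at most $u^\top\bar\Theta u/\beta(\mathcal N)\to0$. This contradicts (8).

*Necessity in (b).* Suppose that $V(l^*)\le C\Lambda$ along a subsequence, and put $t=\max(l^*,t_0)$. By (6), $\kappa V(2t)\le C\Lambda^2\le N^{a/2}$. There are therefore at least $\sqrt N$ disjoint balls of radius $l^*$, each with information at most $C\Lambda\bar\Theta$. Lemma 4 gives (9) for any fixed $u$ with $\bar\Theta u\ne0$. Assumption 2 implies $\beta(\mathcal N)\to\infty$, so the same contradiction follows. ∎

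On a $d$-dimensional torus, part (b) requires $l^*/\Lambda^{1/d}\to\infty$. Under growth $b^t$, it requires
$$l^*-\log_b\ln N-2\log_b(1/\delta)\to\infty .$$

Our last theorem allows the sets $\mathcal Y_{i,k}$ to be arbitrary prescribed sets of measurements. It therefore covers directed graphs and known time-varying graphs. Define the convex program
$$\Gamma_k(\Lambda)=\min_Z\Big\{\mathbb E\|x_k-Z\|^2+\Lambda\max_i\mathbb E\big\|Z-\mathbb E\{Z\mid\mathcal Y_{i,k}\}\big\|^2\Big\},$$
where $Z$ ranges over linear functions of the states and measurements up to time $k$.

**Theorem 4.** *For every system, every prescribed information pattern and every $\delta\le1/40$,*
$$\frac{\Gamma_k(\Lambda)}{C_1\ln N\ln(1/\delta)}\le\mathcal E_k(\delta)\le18n^2\,\Gamma_k(\Lambda).$$

**Proof.** Take an optimal $Z$, put $X_i=\mathbb E\{Z\mid\mathcal Y_{i,k}\}$, and let $v>\max_i\mathbb E\|Z-X_i\|^2$. Lemma 2 applies with $\nu_i=\ln N$, $D=v\ln N\,I$ and $S=16n\Lambda vI$. The resulting error covariances are at most $2\operatorname{Cov}(x_k-Z)+2vI+S$. Taking traces and decreasing $v$ proves the upper bound.

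For the lower bound, express all states and measurements linearly through a standard Gaussian vector $g$. Let $\mathsf P_i$ project onto the orthogonal complement of the directions measured in $\mathcal Y_{i,k}$.

Take $\Sigma\in\mathcal A_k(\delta)$. Consider one coordinate $\alpha^\top g$ of $x_k$, scaled so that the corresponding diagonal entry of $\Sigma$ is one. Let $e_i$ be the error of node $i$ in this coordinate. Then $\|\mathsf P_i\alpha\|\le1$ and $\theta_i:=\mathbb E\cos e_i\ge1/2$. The output of node $i$ does not depend on $\mathsf P_ig$, so Gaussian integration by parts gives
$$\mathbb E\{\sin(e_i)\,\mathsf P_ig\}=\theta_i\mathsf P_i\alpha .$$

Put $\alpha'=\alpha-\theta_1^{-1}\mathbb E\{\sin(e_1)g\}$. Bessel's inequality gives $\|\alpha-\alpha'\|\le2$, and
$$\theta_1\mathsf P_i\alpha'=(\theta_1-\theta_i)\mathsf P_i\alpha+\mathbb E\{(\sin e_i-\sin e_1)\mathsf P_ig\}.$$
We have $e_i=e_1$ outside an event of probability at most $\delta$. On such an event, the integral of the absolute value of a standard normal variable is at most $\delta\sqrt{2\ln(2/\delta)}$. Hence
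$$\|\mathsf P_i\alpha'\|\le4\delta+4\delta\sqrt{2\ln(2/\delta)}.$$

Use $\alpha'^\top g$ as the corresponding coordinate of $Z$, undo the scaling, and sum over coordinates. This gives $\Gamma_k(\delta^{-2}/\ln(1/\delta))\le C_1\operatorname{tr}\Sigma$. The claim follows from $\Gamma_k(t\Lambda)\le t\Gamma_k(\Lambda)$ for $t\ge1$. ∎

## 5 Example

Consider a ring with $n=1$, $F=\rho>1$, $H_i=1$, $R_i=R$ and fixed $l^*$. Each node can keep its error below $R$ if agreement is not required. With $\delta=0$, Lemma 1 forces the long-run error to be exponential in $N$. For intermediate $\delta$, the leading constant can be found. Put
$$\sigma_r^{-2}=\frac1R\sum_{s<r}\rho^{-2s}\big(2l^*(s+1)+1\big),\qquad \sigma=\lim_{r\to\infty}\sigma_r>0 .$$

**Proposition 1.** *For fixed $0<\delta<2/3$, uniformly in $k\ge\ln N$,*
$$\mathcal E_k(\delta)=\big(\tfrac23+o(1)\big)\,\sigma^2\,\delta^{-2}\ln N .$$

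**Proof.** *Upper bound.* Fix $r$ and let
$$X_i=\frac{\sigma_r^2}R\sum_{s<r}\rho^{-s}\sum_{j\in B(i,l^*(s+1))}y_{j,k-s}.$$
The mean square error of $X_i$ is bounded independently of $N$ and $k$. The $X_i$ have a common signal part and noise variance $\sigma_r^2$, so their expected range is at most $2\sigma_r\sqrt{2\ln N}$.

Round them to a common, uniformly shifted grid of spacing $\Delta=2\sigma_r\sqrt{2\ln N}/\delta$. The outputs disagree with probability at most $\delta$, and their mean square error is $\Delta^2/12+O(1)$. Let $N\to\infty$ and then $r\to\infty$.

*Lower bound.* Take $r=\lfloor\ln N\rfloor$ and $M=\lfloor N/(2l^*r+1)\rfloor$ nodes with disjoint balls of radius $l^*r$. Condition on the seed, on all states and measurements up to time $k-r$, and on $w_{k-r+1},\dots,w_{k-1}$. Then $x=x_k$ is Gaussian with standard deviation $\rho^{r-1}\sqrt Q$. Given $x$, the $M$ outputs are independent. Changing $x$ to $x'$ shifts the data of each node by Mahalanobis distance at most $|x-x'|/\sigma$.

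Fix $\epsilon>0$ with $\delta'=\delta/(1-\epsilon)\le2/3$. Let $A$ be the set of $x$ at which the conditional probability of agreement is at least $\epsilon$. Unconditionally, $\mathbb P\{x\notin A\}\le\delta'$.

Let $p_i(z\mid x)$ be the conditional probability that the $i$th chosen node outputs $z$. For $x\in A$, some $z$ satisfies $\prod_{i\ge2}p_i(z\mid x)\ge\epsilon$. Hence all but an $o(1)$ fraction of the nodes have $1-p_i(z\mid x)\le(\ln M)/M$.

Put $\ell=(1-\epsilon)\sigma\sqrt{2\ln N}$. For these nodes and $|x'-x|<\ell$, the Neyman–Pearson lemma gives
$$1-p_i(z\mid x')\le\Phi\big(\Phi^{-1}((\ln M)/M)+\ell/\sigma\big)=o(1).$$
Thus, on the open $\ell$-neighborhood $A^+$ of $A$, the average output law has an atom of mass $1-o(1)$. Its location $z(x)$ is constant on each component of $A^+$.

Let $\Delta=2\ell/\delta'$. On an interval of length $y$, the integral of $(x-z)^2$ is at least
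$$y^3/12\ge\Delta^2y/4-\Delta^3/6 .$$
Every bounded component of $A^+$ has two end pieces of length $\ell$ outside $A$. At most two components meet a given interval $U$ without lying in it. Since $1/4\le1/(6\delta')$, summing over components gives
$$\int_{U\cap A^+}(x-z(x))^2dx\ \ge\ \frac{\Delta^2}4|U|-\frac{\Delta^2}{6\delta'}|U\setminus A|-\frac{\Delta^3}3 .$$

Partition the line into intervals of length $\ln N$, and weight each inequality by the minimum of the Gaussian density on its interval. The resulting step function has mass $1-o(1)$, and $\Delta=o(\ln N)$. After averaging over the conditioning, the average mean square error of the $M$ nodes is at least $\Delta^2(1/4-1/6-o(1))$. Let $\epsilon\downarrow0$. ∎

## 6 Conclusion

The consensus constraint of [1] can be met exactly, with high probability, long before data cross the network. On large networks of regular growth, and in the stated range of $\delta$, its cost is that of inflating the measurement noise by $\delta^{-2}\ln N$. No nonlinear filter improves on this by more than a constant factor. The same quantity determines how many subiterations are needed to recover CKF.

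Our filters use an offline design and a shared seed, and agreement is guaranteed separately at each instant. We have not optimized the cost of the selection step for large $n$. It remains open whether the factor of three in Theorem 3(a) and the logarithmic gap in Theorem 4 can be closed by sharper descriptions of the network.

## Appendices

### A Proof of Lemma 2

By a change of coordinates, take $S=I$. Condition on $Z,X_1,\dots,X_M$, and let $p_j$ be the density of $\mathsf N(X_j,I)$. A point $(z,\tau)$ is the strict minimizer for every $j$ exactly when no other point $(u,\tau')$ satisfies $\tau'\le\tau\max_jp_j(u)/p_j(z)$. By the Mecke formula for Poisson processes, such a point exists with probability
$$\int\Big(\int\max_j\frac{p_j(u)}{p_j(z)}\,du\Big)^{-1}dz .$$
This is the continuous, many-party form of [14, Proposition 5]. For a single input, the same calculation shows that the minimizer exists almost surely and has density $p_j$.

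Put $e_j=X_j-Z$ and center $u,z$ at $Z$. With $\phi$ the standard Gaussian density,
$$\frac{p_j(u)}{p_j(z)}=\frac{\phi(u)}{\phi(z)}\,e^{(u-z)^\top e_j}.$$
By Jensen's inequality, the unconditional probability of agreement is at least $1/\mathbb Ee^Y$. Here $Y=\max_j\sqrt2\,g^\top e_j$, and $g$ is an independent standard Gaussian vector.

Given $g$, put $s^2=g^\top Dg$. The $j$th variable in the maximum has variance at most $2s^2/\nu_j$. For $y\ge0$,
$$\mathbb P\{Y>2s\sqrt{1+y}\mid g\}\le\sum_je^{-\nu_j(1+y)}\le e^{-y}.$$
Let $p=4/\delta$. Since $2s\sqrt{1+y}\le ps^2+(1+y)/p$,
$$\mathbb Ee^Y\le\frac{e^{1/p}}{1-1/p}\,\mathbb Ee^{p\,g^\top Dg}\le\frac{e^{1/p}}{1-1/p}\,(1-2p\operatorname{tr}D)^{-1/2}.$$
The probability of agreement is therefore at least $e^{-\delta/4}(1-\delta/4)(1-\delta/2)^{1/2}\ge1-\delta$. ∎

### B Proof of Lemma 3

Write $\Psi=\Psi_{s^*}$. By (2) and the choice of $s^*$,
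$$\gamma\operatorname{tr}(S^{-1}\Psi Q\Psi^\top)\le2n\gamma/r\le1 .$$
Let $\check Z$ and $Z$ be the values of $\check x_i$ and $X_i$ when all measurement noises are set to zero. By (1), they do not depend on $i$. The definition of $\Psi_s$ gives
$$x_k-Z=\Psi(x_{k-s^*}-\check Z)+\sum_{s<s^*}\Psi_sw_{k-s-1},$$
and the terms on the right are independent.

The nominal error of the reference predictor is the sum of an independent signal part and noise part. Each has covariance at most $\gamma Q$. In Algorithm 1, the input noise has covariance at most $I/\Lambda$. Therefore
$$\operatorname{Cov}(x_k-Z)\preceq2S,\qquad \operatorname{Cov}(X_i-Z)\preceq D_0:=\sum_{s\le s^*}K_sK_s^\top+\frac\gamma\Lambda\Psi Q\Psi^\top,$$
and $\Lambda\operatorname{tr}(S^{-1}D_0)\le2$.

Apply Lemma 2 with $\nu_i=\ln N$, $D=D_0\ln N$ and selection covariance $32S$. The outputs are $\delta$-feasible, and their error covariance is at most $2S+D_0+32S\preceq36S$. ∎

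### C Proof of Lemma 4

Let $\zeta$ collect the seed and all states and measurements up to time $k-r$. Let $g\in\mathbb R^{nr}$ have blocks $Q^{-1/2}w_{k-s-1}$, $0\le s<r$. It is standard Gaussian and independent of $\zeta$. Write
$$x_{k-s}=F^{r-s}x_{k-r}+A_sg,\qquad \mathsf C=[J_0^{1/2}A_0;\cdots;J_{r-1}^{1/2}A_{r-1}],$$
where semicolons denote vertical stacking. For $K=[K_0\ \cdots\ K_{r-1}]$, the blocks of $A_0-K\mathsf C$ are $\Psi_sQ^{1/2}$. Put $\tilde A=\Sigma^{-1/2}A_0$ and $\Lambda'=\delta^{-2}\ln(1+M)$.

*1) Different agreed values are separated.* Let $\mathcal U$ be the set of $(\zeta,g)$ at which the conditional probability of disagreement is at most $1/10$. Then $\mathbb P(\mathcal U^c)\le10\delta$.

Given $(\zeta,g)$, the outputs of the nodes with disjoint balls are independent. On $\mathcal U$, the first two coincide with probability at least $9/10$. Hence the law of the first has an atom $f(\zeta,g)$ of mass at least $9/10$, and all $N$ outputs equal $f$ with probability at least $4/5$.

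This has two consequences on $\mathcal U$. First, independence gives
$$\sum_i\mathbb P\{\xi_{i,k}\ne f\mid\zeta,g\}\le\ln(5/4)<1/4, \tag{10}$$
where the sum runs over the $M$ distinguished nodes. Second, $e(\zeta,g)=\Sigma^{-1/2}(x_k-f)\mathbf 1_{\mathcal U}$ satisfies
$$\mathbb E\{ee^\top\}\preceq\tfrac54I . \tag{11}$$

Fix $\zeta$, and take $g,g'$ in the section $\mathcal U_\zeta$ with different values of $f$. By (10), one distinguished node tests $g$ against $g'$ with error probabilities summing to at most $1/(2M)$. Its two data laws are Gaussian, at Mahalanobis distance at most $\|\mathsf C(g-g')\|$. At distance $y$, the smallest sum of error probabilities is $2\Phi(-y/2)$. Consequently,
$$\|\mathsf C(g-g')\|\ge d_M:=-2\Phi^{-1}\Big(\frac1{4M}\Big). \tag{12}$$
The Gaussian tail bound shows that $d_M^2/\ln(1+M)$ is bounded below by an absolute positive constant.

*2) Small rotations preserve the agreed value.* Let $T\succeq0$ satisfy
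$$\operatorname{tr}T^2\le1/100,\qquad \|\mathsf CT\|\le d_M/(100\delta). \tag{13}$$
We use a matrix version of the Maurey–Pisier rotation [17]. With $g'$ an independent copy of $g$, put
$$g_\theta=\cos(\theta T)g+\sin(\theta T)g',\qquad 0\le\theta\le1 .$$
For each $\theta$, the vector $g_\theta$ is standard Gaussian, and $\dot g_\theta\sim\mathsf N(0,T^2)$ is independent of it.

For fixed $\zeta$ with $\mathcal U_\zeta\ne\emptyset$, define
$$\psi(g)=\min\Big\{1,\ \frac2{d_M}\inf_{u\in\mathcal U_\zeta}\|\mathsf C(g-u)\|\Big\}.$$
This function is Lipschitz. Wherever it is differentiable, $\|T\nabla\psi\|\le1/(50\delta)$, and its gradient vanishes on $\mathcal U_\zeta$.

By (12), the set $\{\psi<1\}$ is a disjoint union of open sets, one for each value of $f$. A path joining points of $\mathcal U_\zeta$ with different values must therefore reach $\psi=1$, so $\psi$ has variation at least two along it. By Rademacher's theorem and Fubini's theorem, the conditional probability that $g$ and $g_1$ form such a pair is at most
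$$\frac12\int_0^1\mathbb E|\nabla\psi(g_\theta)^\top\dot g_\theta|\,d\theta\le\frac{\mathbb P\{g\notin\mathcal U_\zeta\}}{100\delta}.$$
Its average over $\zeta$ is at most $1/10$.

Put $\Delta=g-g_1$. With probability at least $1-20\delta-1/10\ge2/5$, both endpoints lie in $\mathcal U_\zeta$ and have the same value of $f$. On this event,
$$\tilde A\Delta=e(\zeta,g)-e(\zeta,g_1). \tag{14}$$

*3) A bound independent of dimension.* We have
$$T^2/2\preceq\operatorname{Cov}(\Delta)=2(I-\cos T)\preceq T^2 .$$
Since $g+g_1$ is independent of $\Delta$, the mutual information between $(\zeta,g)$ and $\Delta$ is
$$-\tfrac12\ln\det\big(I-\tfrac14\operatorname{Cov}(\Delta)\big)\le\tfrac14\operatorname{tr}T^2\le1/400 .$$
By Pinsker's inequality, their joint law is within total variation $1/\sqrt{800}$ of the product law.

Let $u$ be the unit vector in the direction of $\tilde A\Delta$, with a fixed choice when $\tilde A\Delta=0$. Under the product law, $u$ is independent of $e(\zeta,g)$. Thus (11) and Chebyshev's inequality give
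$$\mathbb P\{|u^\top e(\zeta,g)|>10\}\le\frac1{80}+\frac1{\sqrt{800}}<\frac1{20}.$$
By symmetry, the same bound holds for $g_1$. Combining these bounds with (14) gives $\mathbb P\{\|\tilde A\Delta\|\le20\}\ge3/10$.

A zero-mean Gaussian vector $Y$ satisfies
$$\mathbb P\{\|Y\|\le20\}\le\sqrt e\;\mathbb Ee^{-\|Y\|^2/800}\le\sqrt e\,\big(1+\mathbb E\|Y\|^2/400\big)^{-1/2}.$$
It follows that $\operatorname{tr}(\tilde AT^2\tilde A^\top)$ is bounded by an absolute constant. Rescaling in (13), we obtain an absolute $C_0$ such that
$$\operatorname{tr}(\tilde AW\tilde A^\top)\le C_0\quad\text{whenever}\quad W\succeq0,\ \ \operatorname{tr}W\le1,\ \ \|\mathsf CW^{1/2}\|^2\le\Lambda'. \tag{15}$$

*4) Extraction of the gains.* Put $\tilde{\mathsf C}=\mathsf C/\sqrt{\Lambda'}$. The compact convex set
$$\mathcal K=\{E+\tilde K\tilde{\mathsf C}:\ \|E\|\le1,\ \|\tilde K\|_F\le1\}$$
has support function $X\mapsto\|X\|_*+\|X\tilde{\mathsf C}^\top\|_F$. Take $X$ at which this function equals one. For $\epsilon>0$, define
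$$W^{-1}=\big((X^\top X)^{1/2}+\epsilon I\big)^{-1}+\tilde{\mathsf C}^\top\tilde{\mathsf C}.$$
Then $\operatorname{tr}W\le1+nr\epsilon$ and $\|\tilde{\mathsf C}W^{1/2}\|\le1$. Also,
$$\operatorname{tr}(XW^{-1}X^\top)\le\|X\|_*+\|X\tilde{\mathsf C}^\top\|_F^2\le1 .$$
The Cauchy–Schwarz inequality and (15) give $\operatorname{tr}(\tilde AX^\top)\le\sqrt{C_0(1+nr\epsilon)}$.

Letting $\epsilon\downarrow0$ shows that $\tilde A\in\sqrt{C_0}\,\mathcal K$, say $\tilde A=\sqrt{C_0}(E+\tilde K\tilde{\mathsf C})$. The gain $K=\sqrt{C_0/\Lambda'}\,\Sigma^{1/2}\tilde K$ satisfies
$$(A_0-K\mathsf C)(A_0-K\mathsf C)^\top\preceq C_0\Sigma,\qquad \Lambda'\operatorname{tr}\big(K^\top(C_0\Sigma)^{-1}K\big)\le1 .$$
These are the conditions (2). ∎

### D Proof of Lemma 5

By (4), $\|\Pi_r\|=\sup_h\|h_0\|^2/\mathcal I(h)$. Complex trajectories give the same supremum, since both forms split over real and imaginary parts. Extend $h$ by zero for $s\ge r$, and put $u_s=h_s-Fh_{s+1}$. Recall that $V_{r/2}\asymp\Lambda$.

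*1) Upper bound.* Let $\mathcal I(h)\le1$. Observability gives
$$\|h_s\|^2\le C\sum_{j=s}^{s+n-1}\big(\|h_j\|_{\bar\Theta}^2+\|u_j\|^2\big).$$
Since $V_s$ is nondecreasing,
$$\sum_s\|u_s\|^2\le C,\qquad \sum_{s\ge t_0}\frac{\|h_s\|^2}{1+\Lambda/V_s}\le C . \tag{16}$$

These bounds persist after projection onto a Jordan block. The entries of the table are nondecreasing in order of magnitude with respect to the lexicographic order on $(\rho,m)$. It thus suffices to treat one block $F$, with eigenvalue $\lambda$, modulus $\rho=|\lambda|$ and size $m$.

From $h_0=F^qh_q+\sum_{j<q}F^ju_j$ and (16), we get for $q\ge t_0$
$$\|h_0\|^2\le C\sum_{j\le q}\|F^j\|^2+C\|F^q\|^2\Lambda/V_q .$$
The choice $q=t_0$ gives the bound $C\Lambda$. The choice $q=r/2$ gives the entries for $\rho<1$. Under exponential growth, it also gives the entry for $\rho=1$ and the entry for $\rho>1$, $l^*>l_c$.

Two cases remain. Every polynomial $P$ of degree less than $m$ satisfies
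$$P(0)=\sum_{i=1}^m(-1)^{i-1}\binom miP(is).$$
Averaging over $q\le s<2q$ gives weights $c_s$, supported in $[q,2mq)$, with $|c_s|\le2^m/q$ and $\sum_sc_sP(s)=P(0)$. The matrix $\lambda^sF^{-s}$ is such a polynomial in $s$. Hence
$$h_0=\sum_sc_s\lambda^s\Big(h_s+\sum_{j<s}F^{j-s}u_j\Big).$$
Using (16) and $\|\lambda^sF^{j-s}\|\le Cq^{m-1}\rho^j$, we obtain
$$\|h_0\|^2\le Cq^{2m-2}\sum_{j<2mq}\rho^{2j}+\frac{C\Lambda}{q^2}\sum_{q\le s<2mq}\frac{\rho^{2s}}{V_s}.$$

- If $\rho=1$ and growth is polynomial, the right side is at most $C(q^{2m-1}+\Lambda q^{-d-1})$. Take $q=\lfloor\Lambda^{1/(2m+d)}\rfloor$.
- If $l^*=l_c$, then $V_s\asymp\rho^{2s}$, and the right side is at most $C(q^{2m-2}\rho^{4mq}+\Lambda/q)$. Take $q=\lfloor\ln\Lambda/(8m\ln\rho)\rfloor$.

*2) Lower bound.* We return to the full matrix $F$. A trajectory supported at $s=0$ gives $\|\Pi_r\|\ge c$, which settles $\rho<1$. Otherwise, choose an eigenvalue with $|\lambda|=\rho$ and a vector $v$ with $(F-\lambda I)^mv=0\ne(F-\lambda I)^{m-1}v$.

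If $\rho=1$, take $u_s=\lambda^{-s}v$ for $s<q$ and $h_s=0$ for $s\ge q$. Then $\|h_s\|\le Cq^m$ and, for large $q$, $\|h_0\|\ge cq^m$. Also,
$$\mathcal I(h)\le C\big(q+q^{2m+1}V_q/\Lambda\big).$$
Thus $\|\Pi_r\|\ge cq^{2m-1}$ whenever $q\le r$ and $q^{2m}V_q\le C\Lambda$. Take $q=\lfloor\Lambda^{1/(2m+d)}\rfloor$ for polynomial growth and $q=\lfloor r/4\rfloor$ for exponential growth.

If $\rho>1$, take $q=r/2$, with $h_s=F^{q-1-s}v$ for $s<q$ and $h_s=0$ afterwards. Then $\|h_0\|^2\asymp q^{2m-2}\rho^{2q}$ and
$$\mathcal I(h)\le C+\frac C\Lambda\sum_{s<q}V_s(q-s)^{2m-2}\rho^{2(q-s)} .$$

- If growth is polynomial or $l^*<l_c$, then $\sum_sV_s\rho^{-2s}<\infty$ and $\rho^{2q}\ge c\Lambda$. Hence $\mathcal I(h)\le C\|h_0\|^2/\Lambda$.
- If $l^*=l_c$, then $\rho^{2q}\asymp\Lambda$ and $q\asymp\ln\Lambda$. Hence $\mathcal I(h)\le C\|h_0\|^2(\ln\Lambda)/\Lambda$.
- If $l^*>l_c$, then $V_s/\Lambda\asymp b^{-l^*(q-s)}$, so $\mathcal I(h)\le C$. Moreover, $\rho^{2q}\asymp\Lambda^{l_c/l^*}$ and $q\asymp\ln\Lambda$.

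In each case, $\|h_0\|^2/\mathcal I(h)\ge c\varphi(\Lambda)$. ∎
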